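\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\trp}{\intercal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}_d}
\newcommand{\Had}{\mathsf{H}}
\newcommand{\Jl}{J_{\mathrm{lin}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\title{The Value of Caution in $H_2$ Control of Monotone CSVIU Systems:\\ A Sharp Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
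\maketitle

\begin{abstract}
In a CSVIU system (Control and State Variation Increase Uncertainty), the noise gain is affine in the absolute values of the state and the control. Optimal controls are then nonlinear in general, and may have a region of inaction. We determine how much such controls can gain over linear ones. Suppose that the state is observed, that the noise covariance is nondecreasing in each absolute value, and that the associated Riccati equation has a stabilizing solution. Then the discounted or long-run $H_2$-norm under the Riccati feedback is at most twice the norm under any stabilizing control. This holds for every dimension, noise law and stability margin. For the long-run norm, the factor two cannot be lowered by any linear controller, even a time-varying one with memory. We prove this both for plants with two states and for high-dimensional plants with Gaussian noise. For a general positive, even, convex noise profile of linear growth, the worst-case long-run factor is two if the asymptotic intercept is positive, at most two if it is zero, and infinite if it is negative.
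\end{abstract}

\section{Introduction}

A controller designed from a poor model has a reason to be cautious, since large actions take the plant to where the model is least reliable. The CSVIU approach expresses this through a noise that grows with the distance from the operating point. Its characteristic outcome is an optimal control that stays inactive on a region of the state space \cite{Calmon,Souto,Pedrosa}. Such a control is much harder to obtain than a feedback gain, so it matters how much better it can be. We answer that question for the $H_2$ criteria of do Val and Campos \cite{PartI,SICON}.

On a filtered probability space $(\Omega,\F,P,\{\F_k\}_{k\ge0})$, consider the controlled system
\begin{equation}\label{eq:theta}
\Theta:=\left\{
\begin{aligned}
x_{k+1}&=Ax_k+Bu_k+\sigma\omega_k+(\sigma_x+\bar\sigma_x\diag(|x_k|))\varepsilon^x_k
+(\sigma_u+\bar\sigma_u\diag(|u_k|))\varepsilon^u_k,\\
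y_k&=Cx_k+Du_k,
\end{aligned}\right.
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$ and deterministic $x_0$. Absolute values are taken componentwise. The vectors $(\omega_k,\varepsilon^x_k,\varepsilon^u_k)$ are i.i.d., with zero mean and identity covariance. The $k$th one is $\F_{k+1}$-measurable and independent of $\F_k$. A \emph{control} is any adapted, square-integrable process $u$. In particular, it may use the whole past of the state and of the noise.

Write $z=(x,u)$, and let $a_i$ and $b_i$ be the $i$th columns of $[\sigma_x\ \sigma_u]$ and $[\bar\sigma_x\ \bar\sigma_u]$. The conditional covariance of $x_{k+1}$ is $\Sigma(z_k)$, where
\[
\Sigma(z)=\sigma\sigma^\trp+\sum_{i=1}^{n+m}(a_i+b_i|z_i|)(a_i+b_i|z_i|)^\trp .
\]

\begin{definition}
System $\Theta$ is \emph{monotone} if $\Sigma(z)$ is nondecreasing in each $|z_i|$ in the semidefinite order. Equivalently, $a_ib_i^\trp+b_ia_i^\trp\succeq0$ for every $i$.
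\end{definition}

Thus monotonicity says that variations do increase uncertainty. Performance is measured by the Abel or the Ces\`aro mean
\begin{equation}\label{eq:J}
J(u):=\begin{cases}
(1-\alpha)\sum_{k\ge0}\alpha^kE\|y_k\|^2,&0<\alpha<1,\\[3pt]
\limsup_{\kappa\to\infty}\frac1\kappa\sum_{k<\kappa}E\|y_k\|^2,&\alpha=1.
\end{cases}
\end{equation}
We call $\sqrt{J(u)}$ the discounted or the long-run $H_2$-norm, respectively.

\paragraph{Stabilizing and Linear Controls.} Two classes of controls will be compared.

\begin{definition}\label{def:controls}
A control is \emph{stabilizing} if the mean \eqref{eq:J} is finite with $z_k$ in place of $y_k$. It is \emph{linear} if $u_k=\bar u_k+\sum_{j\le k}K_{k,j}x_j$ for deterministic vectors $\bar u_k$ and matrices $K_{k,j}$. We denote by $J_*$ the infimum of $J$ over stabilizing controls, and by $\Jl$ the infimum over stabilizing linear controls.
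\end{definition}

How large can $\Jl/J_*$ be, and which linear controller should be used? Deleting the cross terms $(a_ib_i^\trp+b_ia_i^\trp)|z_i|$ from $\Sigma$ leaves a classical problem with multiplicative noise, cf.\ \cite{Wonham}. A Riccati equation gives its optimal gain $K$ and its value $J_0$. Let $J_K$ be the cost of $u_k=Kx_k$ in the actual system $\Theta$. For monotone systems with a stabilizing Riccati solution, we prove that
\begin{equation}\label{eq:main}
\sqrt{\Jl}\ \le\ \sqrt{J_K}\ \le\ \sqrt{J_*}+\sqrt{J_*-J_0}\ \le\ 2\sqrt{J_*}.
\end{equation}
The deleted terms need not be small, as $J_*/J_0$ can be arbitrarily large.

For $\alpha=1$ we also prove the converse. At every prescribed ratio $J_*/J_0>1$, the first two inequalities in \eqref{eq:main} become equalities along a sequence of two-state plants. The factor two is also approached under Gaussian noise. So the largest advantage that caution can have over linear control is exactly a factor two in norm, and no linear design has a better worst-case guarantee than the Riccati gain.

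The works \cite{Souto,Pedrosa,SICON} study the form of the optimal CSVIU law, including its inaction region and its relation to Riccati equations. We know of no earlier uniform bound on the loss from linear control in this model. Gaps between linear and nonlinear control are familiar when information is restricted. In Witsenhausen's problem \cite{Witsenhausen} the ratio is unbounded \cite{MitterSahai}, and constant-ratio results exist for scalar decentralized problems \cite{ParkSahai}. Here the information is complete, and the gap comes from the noise gain alone.

The closest precedent for the constant lies in online scheduling. For quadratic power, the Optimal Available rule of Yao, Demers and Shenker \cite{YDS} has competitive ratio four \cite{BKP}, which is also the constant in Hardy's inequality. The inner loop of our examples is a stationary analogue of the extremal example for that rule. By itself it defeats only the Riccati gain. To defeat all linear controllers, we feed its output back as rare, large disturbances.

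Section~\ref{sec:upper} proves \eqref{eq:main} in Theorem~\ref{thm:upper}, and then treats solvability of the Riccati equation and counter-discounted energy. Section~\ref{sec:lower} proves sharpness in Theorem~\ref{thm:sharp} and treats general convex noise profiles in Theorem~\ref{thm:profile}. Section~\ref{sec:conclusion} concludes.

\section{Energy Balances and the Riccati Feedback}\label{sec:upper}

For $U\succeq0$, write $\|x\|_U^2=\langle x,Ux\rangle$. The diagonal part of a square matrix is denoted by $\Diag(\cdot)$, and $t_+=\max(t,0)$. Following the notation of \cite{PartI} where possible, set
\[
\Q_U(z)=\|Ax+Bu\|_U^2+\sum_i\|b_i\|_U^2z_i^2,\qquad
\W(U)=(2a_i^\trp Ub_i)_{i\le n+m},\qquad
\varpi(U)=\tr(U\Sigma(0)).
\]
If $\Theta$ is monotone, then $\W(U)\ge0$ componentwise for every $U\succeq0$.

One averaging functional serves both criteria. It acts on the real sequences $(e_k)$ for which the mean \eqref{eq:J} of $|e_k|$ is finite. For $\alpha<1$, let $\M[e_k]=(1-\alpha)\sum_k\alpha^ke_k$. For $\alpha=1$, let $\M[e_k]$ be the limit of these Abel means at the discounts $1-1/j$, taken along a fixed free ultrafilter on the integers $j$. This limit is finite, because the upper Abel limit of a nonnegative sequence is at most its upper Ces\`aro limit \cite{SF}.

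The functional $\M$ is linear and positive, $\M[1]=1$, and
\begin{equation}\label{eq:shift}
\alpha\M[e_{k+1}]=\M[e_k]-(1-\alpha)e_0,\qquad \M[E\|y_k\|^2]\le J(u).
\end{equation}
The last relation is an equality if $\alpha<1$ or if $E\|y_k\|^2$ converges. When $\alpha=1$, $\M$ is shift invariant and unaffected by finitely many terms. By positivity, $\M[E\|w_k\|^2]^{1/2}$ is a seminorm on processes $w$.

\begin{lemma}\label{lem:step}
Let $z,z'$ be trajectories of $\Theta$ driven by the same noise, and let $U\succeq0$. Then
\begin{align}
E[\|x_{k+1}\|_U^2\mid\F_k]&=\Q_U(z_k)+\langle\W(U),|z_k|\rangle+\varpi(U),\label{eq:one}\\
E[\|x_{k+1}-x'_{k+1}\|_U^2\mid\F_k]&\le\Q_U(z_k-z'_k).\label{eq:two}
\end{align}
\end{lemma}

\begin{proof}
Expanding $\tr(U\Sigma(z_k))$ gives \eqref{eq:one}. In the difference of the trajectories, $\sigma$ and the $a_i$ cancel. The remaining noise contributes $\sum_i\|b_i\|_U^2(|z_{k,i}|-|z'_{k,i}|)^2$, and \eqref{eq:two} follows because the absolute value is $1$-Lipschitz.
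\end{proof}

\subsection{Comparison with Arbitrary Controls}

The Riccati equation associated with $\Theta$ is
\begin{gather*}
L=C^\trp C+\alpha\bigl(A^\trp LA+\Diag(\bar\sigma_x^\trp L\bar\sigma_x)\bigr)-K^\trp\Lambda K,\\
\Lambda=D^\trp D+\alpha\bigl(B^\trp LB+\Diag(\bar\sigma_u^\trp L\bar\sigma_u)\bigr)\succ0,\qquad
K=-\Lambda^{-1}(D^\trp C+\alpha B^\trp LA).
\end{gather*}
It does not involve $\sigma$, $\sigma_x$, $\sigma_u$ or the noise law. Completing the square gives the equivalent form
\begin{equation}\label{eq:riccati}
\|Cx+Du\|^2+\alpha\Q_L(x,u)=\|x\|_L^2+\|u-Kx\|_\Lambda^2\qquad\text{for all }x,u.
\end{equation}

\begin{definition}
A solution $L\succeq0$ is \emph{stabilizing} if there are $P\succ0$ and $0<\theta<1$ such that $\alpha\Q_P(x,Kx)\le\theta^2\|x\|_P^2$ for all $x$. In that case we set
\[
J_0:=(1-\alpha)\|x_0\|_L^2+\alpha\varpi(L).
\]
\end{definition}

For any control, write $d_k=u_k-Kx_k$.

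\begin{lemma}\label{lem:stable}
Let $L$ be a stabilizing solution, and suppose that $\sup_kE\|d_k\|^2<\infty$. Then $u$ is stabilizing. If $\alpha=1$, then $\sup_kE\|z_k\|^2<\infty$, and if also $d=0$, then $E\|y_k\|^2$ converges.
\end{lemma}

\begin{proof}
Let $n_k=(E\|x_k\|_P^2)^{1/2}$. Apply \eqref{eq:two} against a step taken from $z'_k=0$. The triangle inequality gives $n_{k+1}\le\theta\alpha^{-1/2}n_k+c_1$ for some constant $c_1$. Hence $\alpha^{k/2}n_k$ is square summable if $\alpha<1$, and bounded if $\alpha=1$.

For the last assertion, let $x'$ follow the feedback $K$ from $x'_1=x_0$. Then $x'_{k+1}$ has the law of $x_k$, and \eqref{eq:two} gives $E\|x_{k+1}-x'_{k+1}\|^2=O(\theta^{2k})$. The increments of $(E\|y_k\|^2)^{1/2}$ are therefore summable.
\end{proof}

\begin{theorem}[The factor two]\label{thm:upper}
Let $0<\alpha\le1$. Suppose that the Riccati equation has a stabilizing solution $L$, and that $\Theta$ is monotone or, more generally, that $\W(L)\ge0$. Then every stabilizing control $u$ satisfies $J(u)\ge J_0$ and
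\[
\sqrt{J_K}\le\sqrt{J(u)}+\sqrt{J(u)-J_0}.
\]
In particular, \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
Equations \eqref{eq:one} and \eqref{eq:riccati} give the energy balance
\begin{equation}\label{eq:balance}
E\|y_k\|^2+\alpha E\|x_{k+1}\|_L^2
=E\|x_k\|_L^2+E\|d_k\|_\Lambda^2+\alpha\langle\W(L),E|z_k|\rangle+\alpha\varpi(L).
\end{equation}
Put $\hat J=\M[E\|y_k\|^2]$. Applying $\M$ and using \eqref{eq:shift},
\begin{equation}\label{eq:cost}
\hat J=J_0+\M[E\|d_k\|_\Lambda^2]+\alpha\M[\langle\W(L),E|z_k|\rangle]\ \ge\ J_0+\M[E\|d_k\|_\Lambda^2].
\end{equation}

Let $(\tilde x,\tilde u,\tilde y)$ be the trajectory under the feedback $K$, with the same initial state and the same noise. Note that $(u_k-\tilde u_k)-K(x_k-\tilde x_k)=d_k$. Apply \eqref{eq:riccati} to the difference of the two trajectories, and use \eqref{eq:two}, to get
\[
E\|y_k-\tilde y_k\|^2+\alpha E\|x_{k+1}-\tilde x_{k+1}\|_L^2\le E\|x_k-\tilde x_k\|_L^2+E\|d_k\|_\Lambda^2.
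\]
Since $x_0=\tilde x_0$, averaging and \eqref{eq:cost} yield
\[
\M[E\|y_k-\tilde y_k\|^2]\le\M[E\|d_k\|_\Lambda^2]\le\hat J-J_0.
\]
By Lemma~\ref{lem:stable}, $J_K=\M[E\|\tilde y_k\|^2]$. The triangle inequality now gives
\begin{equation}\label{eq:hat}
\sqrt{J_K}\le\hat J^{1/2}+(\hat J-J_0)^{1/2},
\end{equation}
and $\hat J\le J(u)$ completes the proof.
\end{proof}

When $J_K>0$, the theorem can be rearranged as
\[
\frac{(J_K+J_0)^2}{4J_K}\le J_*\le J_K.
\]
The optimal cost is thus bracketed by solving one Riccati equation and evaluating one closed loop.

\begin{remark}
The sign condition cannot be dropped. Take $\alpha=1$, $x_{k+1}=(1-|u_k|)\varepsilon_k$ and $y_k=(x_k,\delta u_k)$. Then $K=0$ and $J_K=1$, whereas $u\equiv1$ costs $\delta^2$.
\end{remark}

\begin{remark}
We do not use the formula $\varpi(L)$ given in \cite{PartI} for the uncontrolled long-run power, since it omits the term in $\W(L)$ of \eqref{eq:cost}. For example, let $x_{k+1}=(1+c|x_k|)\varepsilon_k$ and $y_k=x_k$, with $0<c<1$ and $\varepsilon_k=\pm1$. Then $x_k^2\to(1-c)^{-2}$, while $\varpi(L)=(1-c^2)^{-1}$.
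\end{remark}

\subsection{Solvability and Counter-discounted Energy}

For nondegenerate monotone systems, the Riccati hypothesis holds whenever the control problem has a finite value.

\begin{proposition}
Let $0<\alpha\le1$. Suppose that $\Theta$ is monotone, $\Sigma(0)\succ0$ and $[C\ D]$ has full column rank. Then every control of finite cost is stabilizing. If such a control exists, the Riccati equation has a stabilizing solution.
\end{proposition}

\begin{proof}
The first assertion holds because $\|Cx+Du\|^2\ge\delta\|z\|^2$ for some $\delta>0$. Define $P_0=0$ and
\[
\|x\|^2_{P_{j+1}}=\min_u\bigl\{\|Cx+Du\|^2+\alpha\Q_{P_j}(x,u)\bigr\}.
\]
By induction, $P_j$ is nondecreasing. Along a control $u$ of finite cost, \eqref{eq:one} and monotonicity give
\[
E\|y_k\|^2+\alpha E\|x_{k+1}\|^2_{P_j}\ge E\|x_k\|^2_{P_j}+\alpha\varpi(P_j).
\]
Averaging yields $\alpha\varpi(P_j)\le J(u)$. Since $\Sigma(0)\succ0$, the $P_j$ converge to some $L$. Since $D^\trp D\succ0$, the limit satisfies \eqref{eq:riccati}. Taking $u=Kx$ there gives $\|x\|_L^2\ge\delta\|x\|^2+\alpha\Q_L(x,Kx)$, so $L$ is stabilizing with $P=L$.
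\end{proof}

With a counter-discount $\lambda>1$, the energy typically grows like $\lambda^\kappa$. Its leading coefficient is
\[
G^\lambda(u):=\limsup_{\kappa\to\infty}g_\kappa,\qquad
g_\kappa=(1-\lambda^{-1})\lambda^{-\kappa}\sum_{k=0}^{\kappa}\lambda^kE\|y_k\|^2.
\]

\begin{corollary}[Counter-discounted energy]
Assume the hypotheses of Theorem~\ref{thm:upper} with $\alpha=1$, and let $\tilde u$ be the corresponding Riccati feedback. Then $G^\lambda(\tilde u)=J_K\le4G^\lambda(u)$ for every $\lambda>1$ and every stabilizing control $u$.
\end{corollary}

\begin{proof}
The equality follows from $E\|\tilde y_k\|^2\to J_K$. If $G^\lambda(u)<\infty$, apply $\M$ to
\[
g_\kappa=\lambda^{-1}g_{\kappa-1}+(1-\lambda^{-1})E\|y_\kappa\|^2 .
\]
This gives $\hat J=\M[g_\kappa]\le G^\lambda(u)$, and \eqref{eq:hat} applies.
\end{proof}

\section{Inaction versus Linear Control in the Long Run}\label{sec:lower}

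The gain $K$ ignores the offsets $a_i$ and the noise law. One might expect a linear controller tuned to these data to have a better guarantee. The next theorem shows that it does not. Throughout this section $\alpha=1$, and all examples start at $x_0=0$.

\begin{theorem}[Sharpness against all linear controls]\label{thm:sharp}
Among monotone systems whose Riccati equation has a stabilizing solution, the following hold.
\begin{enumerate}
\item[i)] For each $\varrho>1$, there is a sequence of systems with $n=2$, $m=1$ and $J_0=1$ along which
\[
J_*\to\varrho,\qquad \sqrt{\Jl}\to\sqrt{\varrho}+\sqrt{\varrho-1}.
\]
\item[ii)] For each $\epsilon>0$, there is a system with standard Gaussian noise for which $\Jl>(4-\epsilon)J_*$. Its dimension depends on $\epsilon$.
\end{enumerate}
In both statements, $J_*$ can be replaced by the cost of a static dead-zone feedback.
\end{theorem}

The proof occupies the next three subsections.

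\subsection{A Plant with Recirculation}

Fix $0<c<1$ and $0<r\le1/\sqrt2$, and put $s=\sqrt{1-c^2}$ and $\beta=\sqrt{1-r^2}$. Let $N$ be a power of two, and let $\Had$ be an orthogonal $N\times N$ matrix with entries $\pm N^{-1/2}$. For $v\in\R^N$, write
\[
[v]_1=\frac1N\sum_i|v_i|,\qquad [v]_2=\frac{\|v\|}{\sqrt N},\qquad\text{so that}\quad [v]_1\le[v]_2\le\sqrt N\,[v]_1.
\]
The state is $x=(p,q^1,\dots,q^\ell)$, and each block, like the control, lies in $\R^N$. We take either $N=\ell=1$ or $\ell\ge2$. The plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
p_{k+1}&=\Had\diag(\mathbf 1+|u_k|)\varepsilon^0_k+\zeta_{k+1},\qquad
\zeta_{k+1}:=\beta\diag(|q^\ell_k|)\varepsilon^\ell_k,\\
q^1_{k+1}&=(p_k-cu_k)/s,\\
q^{j+1}_{k+1}&=\Had_j\diag(|q^j_k|)\varepsilon^j_k,\qquad 1\le j<\ell,\\
y_k&=rq^\ell_k/\sqrt N,
\end{aligned}
\end{equation}
where $\Had_1=\Had$ and $\Had_j=I$ for $j\ge2$. All noise components are independent and symmetric, with unit variance. This is a monotone system, since $\sigma_x=0$ and $\sigma_u=\bar\sigma_u$.

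Energy that leaves $p$ returns through $\zeta$ about $r^{-2}$ times before it reaches the output. We shall arrange for $\zeta$ to consist of rare spikes. They dominate the second moment of $p$, which forces every good linear controller to use nearly the Riccati gain. A nonlinear controller can use that gain on the spikes and remain inactive on small signals.

The identity $[p-cu]_2^2/s^2+[u]_2^2=[p]_2^2+[u-cp]_2^2/s^2$ shows that \eqref{eq:riccati} holds with
\[
L=I/N,\qquad Kx=cp,\qquad \|d\|_\Lambda^2=[d]_2^2/s^2,\qquad J_0=1.
\]
This solution is stabilizing: take $\|x\|_P^2=[p]_2^2+\sum_j\pi_j[q^j]_2^2$ with $1>\pi_1>\dots>\pi_\ell>\beta^2$. The balance \eqref{eq:balance} becomes
\begin{equation}\label{eq:bal2}
E\|y_k\|^2+E\|x_{k+1}\|_L^2=E\|x_k\|_L^2+s^{-2}E[d_k]_2^2+2E[u_k]_1+1.
\end{equation}
Hence every stabilizing control satisfies
\begin{equation}\label{eq:low}
J(u)\ge1+s^{-2}\M\bigl[E[d_k]_2^2\bigr]+2\M\bigl[E[u_k]_1\bigr].
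\end{equation}

The \emph{dead-zone feedback} of radius $\tau>0$ is
\begin{equation}\label{eq:dz}
u_k=c\,(1-\tau/[p_k]_2)_+\,p_k,
\end{equation}
with $u_k=0$ at $p_k=0$. It has $[d_k]_2\le c\tau$, so it is stabilizing with bounded second moments by Lemma~\ref{lem:stable}. Denote its cost by $J^\tau$. Summing \eqref{eq:bal2}, and using $[p_k-cu_k]_2\le[p_k]_2\le\tau+[u_k]_2/c$, we get
\begin{equation}\label{eq:up}
J^\tau\le1+\frac{c^2\tau^2}{s^2}+2\sup_kE[u_k]_1,\qquad
[q^1_{k+1}]_2\le\frac{\tau+[u_k]_2}{cs}.
\end{equation}

Now consider a linear control. For $k\ge1$, let $\mathcal G_k$ be generated by $\F_{k-1}$ and $\varepsilon^1_{k-1},\dots,\varepsilon^{\ell-1}_{k-1}$. The earlier states and all the blocks $q^j_k$ are $\mathcal G_k$-measurable. Therefore
\begin{equation}\label{eq:lin}
u_k=K_kp_k+h_k,
\end{equation}
where $K_k$ is a deterministic matrix and $h_k$ is $\mathcal G_k$-measurable. With $\|\cdot\|_F$ the Frobenius norm, set
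\[
\delta_k=\min\{1,\ N^{-1/2}\|K_k-cI\|_F\}.
\]

\begin{lemma}\label{lem:lock}
There is a constant $\gamma$, depending only on $c$ and $\ell$, such that every stabilizing linear control of \eqref{eq:plant} satisfies $\M[\delta_k]\le\gamma r\sqrt{J(u)}$.
\end{lemma}

\begin{proof}
Let $\mathsf p_k$, $\mathsf q_k$ and $\mathsf d_k$ be the square roots of $E[p_k]_2^2$, $E[q^1_k]_2^2$ and $E[d_k]_2^2$. The delay line preserves energy, so $E[q^j_k]_2^2=\mathsf q_{k-j+1}^2$. From \eqref{eq:plant} and $q^1_{k+1}=sp_k-cd_k/s$,
\begin{equation}\label{eq:flow}
\mathsf p_{k+1}\ge\beta\,\mathsf q_{k-\ell+1},\qquad
\mathsf p_{k+1}\ge c\,\mathsf p_k-\mathsf d_k,\qquad
\mathsf q_{k+1}\ge s\,\mathsf p_k-\mathsf d_k/s.
\end{equation}

By \eqref{eq:bal2}, $E\|x_{k+1}\|_L^2\ge\beta^2E\|x_k\|_L^2+1$. Thus $E\|x_k\|_L^2\ge1/(2r^2)$ for all large $k$. For such $k$, one of the $\ell+1$ blocks has energy at least $1/(2r^2(\ell+1))$. By the first inequality in \eqref{eq:flow}, one of $\mathsf p_k,\dots,\mathsf p_{k+\ell}$ is then at least $1/(2r\sqrt{\ell+1})$. The other two inequalities give
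\begin{equation}\label{eq:large}
\mathsf q_{k+\ell+1}\ge\frac{\gamma_0}{r}-\frac1s\sum_{j=k}^{k+\ell}\mathsf d_j,\qquad
\gamma_0=\frac{sc^\ell}{2\sqrt{\ell+1}}.
\end{equation}

All coordinates of $q^\ell_k$ have the same second moment. This is trivial if $N=1$, and otherwise follows from the mixing by $\Had_1$. Hence $E[p_kp_k^\trp]\succeq\beta^2\mathsf q_{k-\ell}^2I$. Since $E[p_k\mid\mathcal G_k]=0$, \eqref{eq:lin} implies
\[
\mathsf d_k^2\ge E[(K_k-cI)p_k]_2^2\ge\beta^2\delta_k^2\,\mathsf q_{k-\ell}^2.
\]
Multiply \eqref{eq:large} by $\delta_{k+2\ell+1}\le1$ and use this bound, to obtain
\[
\frac{\gamma_0}{r}\,\delta_{k+2\ell+1}\le\sqrt2\,\mathsf d_{k+2\ell+1}+\frac1s\sum_{j=k}^{k+\ell}\mathsf d_j.
\]
By \eqref{eq:low} and the Cauchy--Schwarz inequality, $\M[\mathsf d_k]\le s\sqrt{J(u)}$. Averaging proves the lemma with $\gamma=(\ell+3)/\gamma_0$.
\end{proof}

\subsection{Two States and One Input}

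\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Take $N=\ell=1$ and $\Had=1$, and choose $c$ so that $s^{-2}=\varrho$. Let $\varepsilon^0_k=\pm1$. For $0<\nu<1$, let $\varepsilon^1_k$ take each of the values $\pm1/\nu$ with probability $\nu^2/2$, and vanish otherwise. Then $E|\varepsilon^1_k|=\nu$. We let $r$ and $\nu$ tend to zero.

\smallskip
[\emph{Linear controls}]. Let $v_k=E|u_k|$. Averaging \eqref{eq:lin} over the sign $\varepsilon^0_{k-1}$ gives
\[
v_k\ge|K_k|(1+v_{k-1})\ge(c-\delta_k)_+(1+v_{k-1}).
\]
Hence the deficit $e_k=(\frac{c}{1-c}-v_k)_+$ satisfies $e_k\le ce_{k-1}+\delta_k/(1-c)$, and so $\M[e_k]\le\M[\delta_k]/(1-c)^2$. By \eqref{eq:low} and Lemma~\ref{lem:lock},
\[
J(u)\ge\frac{1+c}{1-c}-\frac{2\gamma r\sqrt{J(u)}}{(1-c)^2}
\]
for every stabilizing linear control. Consequently,
\begin{equation}\label{eq:linlow}
\liminf\Jl\ge\frac{1+c}{1-c}=\frac{(1+c)^2}{s^2}=\bigl(\sqrt\varrho+\sqrt{\varrho-1}\bigr)^2.
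\end{equation}

[\emph{The dead zone}]. Use \eqref{eq:dz} with $\tau=1$. Then
\[
|u_{k+1}|=c(|p_{k+1}|-1)_+\le c|u_k|+|q^1_k|\,|\varepsilon^1_k|.
\]
By \eqref{eq:up}, the finite number $v=\sup_kE|u_k|$ satisfies $v\le cv+\nu(1+v)/(cs)$. Thus $v\to0$, and
\[
\limsup J_*\le\limsup J^\tau\le1+c^2/s^2=\varrho.
\]
Together with \eqref{eq:linlow} and \eqref{eq:main}, this forces all the asserted limits.
\end{proof}

\subsection{Gaussian Noise}

The preceding proof used one noise of constant modulus and another of small first absolute moment. Under Gaussian noise, mixing by $\Had$ in high dimension replaces the first, and a long delay line replaces the second. Let $Z$ be a standard normal variable and put $\mu=E|Z|=\sqrt{2/\pi}$.

\begin{lemma}\label{lem:gauss}
Let $w\in\R^N$ and $g=\Had\diag(w)\varepsilon$, with $\varepsilon$ standard Gaussian. Then each $g_i$ has the law of $[w]_2Z$, and $E\|g\|_\infty\le[w]_2\sqrt{2\log(2N)}$. If $Y\ge0$ is a function of $g$ that is $1$-Lipschitz for $[\cdot]_2$, then
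\[
E|Y-EY|\le\frac{2\|w\|_\infty}{\sqrt N},\qquad
E\bigl|Y-(EY^2)^{1/2}\bigr|\le\frac{2\|w\|_\infty}{\sqrt N}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $\Had_{ij}^2=1/N$, and the second is the usual Gaussian maximal inequality. By the Gaussian Poincar\'e inequality, the variance of a Lipschitz function of $\varepsilon$ is at most the square of its Lipschitz constant; see \cite{BLM} for both inequalities. So $\operatorname{Var}Y\le\|w\|_\infty^2/N$. Finally, $0\le(EY^2)^{1/2}-EY\le(\operatorname{Var}Y)^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:glin}
Let the noise in \eqref{eq:plant} be Gaussian, and fix $c$. For all sufficiently large $N$ and every $\ell\ge2$, there is $r>0$ such that $\Jl\ge4\mu^2c^2/s^2$.
\end{lemma}

\begin{proof}
For $1<T\le\infty$, define
\[
\chi_T(t)=\min\{1+|t|,T\},\qquad f_T(\rho)=\bigl(E\chi_T(c\rho Z)^2\bigr)^{1/2},\quad\rho\ge0.
\]
The function $f_T$ is nondecreasing and $c$-Lipschitz, so it has a unique fixed point $\rho_T$. Since $s^2\rho_\infty^2=1+2\mu c\rho_\infty$, we have $\rho_\infty>2\mu c/s^2$. Also,
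\[
|\rho_T-\rho_\infty|\le\frac{|f_T(\rho_\infty)-\rho_\infty|}{1-c}\to0\qquad\text{as }T\to\infty.
\]
Fix a finite $T$ with $\rho_T\ge2\mu c/s^2$.

Consider a stabilizing linear control, and let $R_k=[\chi_T(u_k)]_2$, with $\chi_T$ applied componentwise. We claim that
\begin{equation}\label{eq:claim}
E\bigl(f_T(R_{k-1})-R_k\bigr)_+\le T\delta_k+\frac{2T}{\sqrt N},\qquad
E[u_k]_1\ge\mu c\,ER_{k-1}-T\delta_k.
\end{equation}
Both bounds are trivial if $\delta_k=1$, so suppose that $\delta_k<1$. Condition on $\mathcal G_k$, and let $g$ be as in Lemma~\ref{lem:gauss} with $w=\chi_T(u_{k-1})$. The conditional law of $p_k$ is centered Gaussian, with covariance at least that of $g$. By \eqref{eq:lin}, $u_k$ therefore has the conditional law of $K_kg+h$, with $h$ independent of $g$. The covariance of $g$ is at most $T^2I$, so
\begin{equation}\label{eq:replace}
E[(K_k-cI)g]_2\le T\delta_k.
\end{equation}

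Now fix $h$ as well. A centered normal law gives an interval of fixed length its largest mass when the interval is centered. Thus $|cg_i+h_i|$ stochastically dominates $|cg_i|$. With $Y=[\chi_T(cg+h)]_2$, this gives
\[
EY^2\ge f_T(R_{k-1})^2,\qquad E[cg+h]_1\ge\mu cR_{k-1}.
\]
By Lemma~\ref{lem:gauss}, $E(f_T(R_{k-1})-Y)_+\le2T/\sqrt N$. By \eqref{eq:replace}, replacing $cg$ with $K_kg$ costs at most $T\delta_k$ in either estimate. This proves \eqref{eq:claim}.

Set $e_k=E(\rho_T-R_k)_+$. Since $\rho_T-f_T(R)\le c(\rho_T-R)_+$, the first bound in \eqref{eq:claim} gives
\[
e_k\le ce_{k-1}+T\delta_k+2T/\sqrt N.
\]
Average this inequality and insert the result in the second bound, to get
\[
\M\bigl[E[u_k]_1\bigr]\ge\mu c\rho_T-\frac{2T}{1-c}\bigl(\M[\delta_k]+N^{-1/2}\bigr).
\]
By \eqref{eq:low} and Lemma~\ref{lem:lock},
\[
J(u)\ge1+\frac{4\mu^2c^2}{s^2}-\frac{4T}{1-c}\Bigl(\gamma r\sqrt{J(u)}+N^{-1/2}\Bigr).
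\]
Take $N$ so large that $4TN^{-1/2}\le(1-c)/2$. Given $\ell$, take $r$ so small that $4T\gamma r(2\mu c/s)\le(1-c)/2$. Then $J(u)<4\mu^2c^2/s^2$ is impossible.
\end{proof}

\begin{lemma}\label{lem:gdz}
Let the noise in \eqref{eq:plant} be Gaussian. Fix $c$ and $\tau\in(\mu,1)$, and put $\bar t=1/(2(\tau-\mu))$. For all sufficiently large $N$, there is $\ell\ge2$ such that, for every $r$,
\[
J^\tau\le c^2\tau^2/s^2+3+4\bar t.
\]
\end{lemma}

\begin{proof}
Under \eqref{eq:dz}, put $t_k=[u_k]_2$, $V_k=[\mathbf 1+|u_k|]_2$ and $S=1+\sup_kEt_k$. Then $EV_k\le S<\infty$. Define $\eta_0=0$ and
\[
\eta_{k+1}=\bigl|[p_{k+1}]_2-V_k\bigr|+\bigl|[p_{k+1}]_1-\mu V_k\bigr|.
\]
Then $[p_k]_1\le\mu[p_k]_2+\eta_k$. As $u_k$ equals $p_k$ times a number in $[0,1]$, also $[u_k]_1\le\mu t_k+\eta_k$. Since $V_k^2=1+2[u_k]_1+t_k^2$,
\[
V_k\le(1+2\mu t_k+t_k^2)^{1/2}+\eta_k\le\max\{t_k,\bar t\}+\tau+\eta_k.
\]
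The last step uses $1+2\mu t+t^2\le(t+\tau)^2$ for $t\ge\bar t$. From $t_{k+1}=c([p_{k+1}]_2-\tau)_+$ we deduce
\[
(t_{k+1}-\bar t)_+\le c(t_k-\bar t)_++\eta_k+\eta_{k+1},
\]
and therefore
\begin{equation}\label{eq:S}
S\le1+\bar t+\frac{2}{1-c}\sup_kE\eta_k.
\end{equation}

It remains to bound the errors $\eta_k$. We have $E[q^2_{k+1}]_1=\mu E[q^1_k]_2$. Each later step of the delay line, including the one that produces $\zeta$, multiplies the first absolute moment by at most $\mu$. So \eqref{eq:up} gives
\[
\bar\zeta:=\sup_kE[\zeta_k]_2\le\sqrt N\,\mu^\ell\sup_kE[q^1_k]_2\le\frac{\sqrt N\mu^\ell}{cs}\,S.
\]
Apply Lemma~\ref{lem:gauss} conditionally to $p_{k+1}-\zeta_{k+1}$, with $w=\mathbf 1+|u_k|$. Its concentration bounds, and its maximal bound one step earlier, give
\[
E\eta_{k+1}\le\frac{4(1+E\|u_k\|_\infty)}{\sqrt N}+2\bar\zeta,\qquad
E\|u_k\|_\infty\le E\|p_k\|_\infty\le S\sqrt{2\log(2N)}+\sqrt N\,\bar\zeta.
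\]
Combining these estimates,
\[
\sup_kE\eta_k\le\left(\frac{4+4\sqrt{2\log(2N)}}{\sqrt N}+\frac{6\sqrt N\mu^\ell}{cs}\right)S.
\]
Take $N$, and then $\ell$, so large that the factor in parentheses is at most $(1-c)/4$. Then \eqref{eq:S} gives $S\le2(1+\bar t)$, and \eqref{eq:up} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Given $\tau$ and $c$, take $N$ large enough for both lemmas. Choose $\ell$ by Lemma~\ref{lem:gdz}, and then $r$ by Lemma~\ref{lem:glin}. For this plant,
\[
\frac{\Jl}{J_*}\ge\frac{\Jl}{J^\tau}\ge\frac{4\mu^2c^2}{c^2\tau^2+s^2(3+4\bar t)}.
\]
The right side tends to $4\mu^2/\tau^2$ as $c\uparrow1$. Now let $\tau\downarrow\mu$.
\end{proof}

\begin{remark}
The gap does not depend on the absence of a control penalty in \eqref{eq:plant}. Appending $\delta z_k$ to the output cannot lower $\Jl$, and it raises $J^\tau$ by $O(\delta^2)$.
\end{remark}

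\subsection{Convex Noise Profiles}

We finish by identifying the feature of the CSVIU gain that produces the constant. A \emph{profile} is an even convex function $\varphi:\R\to(0,\infty)$ with $\varphi(t)/t\to1$ as $t\to\infty$. Every profile is $1$-Lipschitz, so $\varphi(t)-t$ is nonincreasing. Its limit
\[
a_\varphi=\lim_{t\to\infty}(\varphi(t)-t)\in[-\infty,\infty)
\]
is the \emph{asymptotic intercept}. Consider the systems
\begin{equation}\label{eq:prof}
x_{k+1}=Ax_k+Bu_k+\sigma\omega_k+\sum_{i=1}^{n+m}b_i\,\varphi_i(z_{k,i})\,\varepsilon_{k,i},\qquad y_k=Cx_k+Du_k,
\end{equation}
in which each $\varphi_i$ is either $\varphi$ or the purely multiplicative gain $|\cdot|$. The noise is as in \eqref{eq:theta}, with any law, and the Riccati equation is still \eqref{eq:riccati}. Let $\Gamma(\varphi)$ be the least constant such that $\sqrt{\Jl}\le\Gamma(\varphi)\sqrt{J_*}$ for all these systems that have a stabilizing solution.

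\begin{theorem}[Convex profiles]\label{thm:profile}
For the long-run norm and every profile $\varphi$,
\begin{enumerate}
\item[i)] $\Gamma(\varphi)\le2$ if $a_\varphi\ge0$;
\item[ii)] $\Gamma(\varphi)=2$ if $a_\varphi>0$;
\item[iii)] $\Gamma(\varphi)=\infty$ if $a_\varphi<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\varphi$ is $1$-Lipschitz, \eqref{eq:two} and Lemma~\ref{lem:stable} hold for \eqref{eq:prof}.

\smallskip
(i) The last two terms of \eqref{eq:one} are replaced by
\[
\tr(U\sigma\sigma^\trp)+\sum_i\|b_i\|_U^2\bigl(\varphi_i(z_{k,i})^2-z_{k,i}^2\bigr).
\]
This is nonnegative because $\varphi(t)\ge|t|$. The proof of Theorem~\ref{thm:upper} therefore applies with $0$ in place of $J_0$.

\smallskip
(ii) After rescaling all signals, we may assume that $a_\varphi=1$. Then $1+|t|\le\varphi(t)\le\varphi(0)+|t|$. Use the two-state plant, with $\varphi(u_k)$ in place of $1+|u_k|$. In \eqref{eq:bal2}, the term $1+2|u_k|$ becomes $\varphi(u_k)^2-u_k^2$, where
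\[
1+2|u|\le\varphi(u)^2-u^2\le\varphi(0)^2+2\varphi(0)|u|.
\]
The proofs of \eqref{eq:low}, Lemma~\ref{lem:lock} and \eqref{eq:linlow} use only a lower bound on this noise gain, so they remain valid.

Fix $\tau>1$, and choose $\bar t>0$ with $\varphi(\bar t)\le\bar t+\tau$. Then $\varphi(t)\le\max\{|t|,\bar t\}+\tau$. Under \eqref{eq:dz},
\[
(|u_{k+1}|-\bar t)_+\le c(|u_k|-\bar t)_++|q^1_k|\,|\varepsilon^1_k|.
\]
Thus $v=\sup_kE(|u_k|-\bar t)_+$ satisfies $v\le cv+\nu(\tau+\bar t+v)/(cs)$, and tends to zero with $\nu$. As $r,\nu\to0$,
\[
\limsup J_*\le\frac{c^2\tau^2}{s^2}+\varphi(0)^2+2\varphi(0)\bar t,\qquad
\liminf\Jl\ge\frac{(1+c)^2}{s^2}.
\]
Letting $c\uparrow1$ and then $\tau\downarrow1$ gives $\Gamma(\varphi)\ge2$.

\smallskip
(iii) Choose $t_1>0$ and $0<c<1$ with $\varphi(t_1)\le ct_1$. Fix $1<\lambda<\lambda'<1/c$, and choose $b>0$ such that $\varphi(\lambda't)\ge\lambda t$ for all $t\ge b$. Consider the scalar plant
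\[
x_{k+1}=\varphi(u_k)\varepsilon_k+\xi_k,\qquad y_k=(x_k-cu_k)/s,\qquad s=\sqrt{1-c^2}.
\]
Here $\varepsilon_k=\pm1$. The independent additive noise $\xi_k$ takes each of the values $\pm(b+1)$ with probability $\nu/2$, where $0<\nu\le1/2$, and vanishes otherwise. The solution $L=1$, $K=c$ is stabilizing.

Let $u_k=x_k/c$ when $|x_k|\le ct_1$, and $u_k=0$ otherwise. Then $|u_k|\le t_1$, the state is bounded, and $y_{k+1}=0$ unless $\xi_k\ne0$. Hence
\[
J_*\le\nu(b+1+t_1)^2/s^2.
\]

Now take a stabilizing linear control. For $k\ge1$, write $u_k=K_kx_k+h_k$ with $h_k$ being $\F_{k-1}$-measurable, and put $v_k=E(|x_k|-b)_+$. Jensen's inequality and the conditional symmetry of $x_k$ give
\[
v_k\ge\nu,\qquad v_{k+1}\ge E(\varphi(u_k)-b)_+\ge E(\varphi(K_kx_k)-b)_+.
\]
If $K_k\ge\lambda'$, it follows that $v_{k+1}\ge\lambda v_k$. If $K_k<\lambda'$, then
\[
Ey_k^2\ge\frac{(1-c\lambda')^2}{s^2}Ex_k^2,\qquad
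Ex_k^2\ge\max\{\varphi(0)^2,4bv_k\},\qquad
\log\frac{v_k}{v_{k+1}}\le v_k+\log\frac1\nu.
\]
In both cases,
\[
\log\lambda+\log v_k-\log v_{k+1}\le c_2\log(1/\nu)\,Ey_k^2,
\]
with a constant $c_2$ independent of $\nu$ and of the control. Since $|\log v_k|\le v_k+\log(1/\nu)$, we may apply $\M$. This gives $\Jl\ge\log\lambda/(c_2\log(1/\nu))$, so $\Jl/J_*\to\infty$ as $\nu\to0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a monotone CSVIU system with a stabilizing Riccati solution, the Riccati value can underestimate the optimal cost by an arbitrarily large factor. The Riccati gain nevertheless gives a discounted or long-run $H_2$-norm within a factor two of the best stabilizing control. It needs no knowledge of the noise offsets or of the noise law.

In the long run, a feedback with an inaction region can come arbitrarily close to halving the norm of the best linear controller. This occurs with two states, and in high dimension it occurs with Gaussian noise. The same worst-case factor holds for every convex profile with a positive asymptotic intercept, while a negative intercept admits no finite factor. The best constant for Gaussian noise in a fixed dimension is not determined here.

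\end{document}
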